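\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb,bm,enumitem,geometry,hyperref}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bY}{{\bm Y}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\title{Sharp count of slow modes for mean field particles with bounded interactions beyond the semi-convexity threshold}
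\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monmarch\'e \cite{Mon} proved a uniform Poincar\'e inequality for mean field particles with a $\lambda$-semi-convex energy, provided $\lambda$ is smaller than the one-particle spectral gap $\rho_1$. We determine what remains true for larger $\lambda$, when the interaction has a bounded Lipschitz derivative and the confinement satisfies a log-Sobolev inequality. Suppose that the $(K+1)$-th non-zero one-particle eigenvalue stays uniformly above $\lambda$. Then the $N$-particle generator has $O((1+N/\ln T)^{K/2})$ eigenvalues below $\rho_1/T$ for every $T\ge2$, and $O(N^{K/2+j})$ eigenvalues below $(j+1-\varepsilon)\rho_1$ for every integer $j\ge0$. For $K\ge 1$, a log-Sobolev inequality with bounded defect holds relative to the mixtures of $O(N^{K/2})$ fixed product measures. Conversely, for every such confinement and every $\lambda$ strictly between its $K$-th and $(K+1)$-th eigenvalues, we construct many-body interactions which attain these three orders of magnitude.
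\end{abstract}

\section{Settings and results}

\subsection{Notations}

Let $\gamma=e^{-V}$ be a probability density on $\R^d$, with $V\in\mathcal C^2$. An \emph{interaction} is a real function $F$ on the space $\mathcal P_2(\R^d)$ of probability measures with a second moment. For $\bx\in(\R^d)^N$, set $\mu_\bx=\frac1N\sum_{i}\delta_{x_i}$. We study the Gibbs measure
\[
m_*^N(\dd\bx)\propto e^{-NF(\mu_\bx)}\gamma^{\otimes N}(\dd\bx)\,.
\]
The energy of \cite{Mon} is thus $\mu(V)+F(\mu)$, where $\mu(f)=\int f\dd\mu$. We write $\Phi_m$ for a flat derivative of $F$ at $m$, which means that
\[
F(m')-F(m)=\int_0^1\int_{\R^d}\Phi_{(1-s)m+sm'}\,\dd(m'-m)\,\dd s\,,
\]
and we call the probability measure $\hat m\propto e^{-\Phi_m}\gamma$ the \emph{local equilibrium} of $m$.

We use the quadratic Wasserstein distance $\mathcal W_2$, the transport distance $\mathbf d$ with cost $\min(1,|x-y|)$, and the total mass $\|m-m'\|_1$ of $|m-m'|$, which dominates $\mathbf d(m,m')$. For functions, $\|u\|_{\mathcal C^1}=\max(\|u\|_\infty,\|\na u\|_\infty)$ and $\osc u=\sup u-\inf u$. Set $\Ent_\mu(f^2)=\mu(f^2\ln f^2)-\mu(f^2)\ln\mu(f^2)$. When $\nu=f^2\mu$ is a probability measure and $f\ge0$, its relative entropy and Fisher information are $\mathcal H(\nu|\mu)=\Ent_\mu(f^2)$ and $\mathcal I(\nu|\mu)=4\mu(|\na f|^2)$. A log-Sobolev inequality (LSI) for $\mu$ is a bound $\mathcal H(\cdot|\mu)\le C\,\mathcal I(\cdot|\mu)$.

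If $\mu$ has a positive continuous density and satisfies a LSI, then $H^1(\mu)$ embeds compactly in $L^2(\mu)$, by Rellich's theorem and uniform integrability. The form $\mu(|\na f|^2)$ then has eigenvalues
\[
0=\omega_0(\mu)<\omega_1(\mu)\le\omega_2(\mu)\le\dots\longrightarrow\infty\,.
\]
They are the relaxation rates of the Langevin process reversible for $\mu$, and $\omega_1(\mu)$ is the Poincar\'e constant. Our aim is to bound the counting function $\cN_N$ of the particle system in terms of the one-particle eigenvalues $\rho_k$, where
\[
\cN_N(E)=\#\{k\ge0:\ \omega_k(m_*^N)\le E\}\,,\qquad \rho_k=\inf_{m\in\mathcal P_2(\R^d)}\omega_k(\hat m)\,.
\]
By the min-max principle, $\cN_N(E)$ is the largest dimension of a space of functions on which $m_*^N(|\na f|^2)\le E\,m_*^N(f^2)$.

\subsection{Motivations and related works}

\paragraph{General bibliography.} Poincar\'e and log-Sobolev inequalities for $m_*^N$ with constants independent of $N$ are known for weak interactions \cite{GLWZ} and for flat-convex energies \cite{Wang,CNZ}. Their link with the mean field free energy was put forward in \cite{DGPS} and developed in \cite{BBD,Wang2,Mon2}. For pair interactions on the torus, the limit of the log-Sobolev constant is identified in \cite{DGR}. At low temperature these uniform inequalities typically fail. The gap may then be exponentially small, see \cite{BM} for the mean field Ising model, and the particles stay for a long time near a stable equilibrium of the limit equation \cite{CC}. In this regime the gap no longer describes the dynamics well, and one would like to know how many eigenvalues are small.

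\paragraph{Specific recent works.} Our starting point is the following condition from \cite{Mon}. The interaction $F$ is \emph{$\lambda$-semi-convex} if, for all $\mu_0,\mu_1\in\mathcal P_2(\R^d)$ and $t\in[0,1]$,
\begin{equation}\label{eq:semi}
F((1-t)\mu_0+t\mu_1)\le(1-t)F(\mu_0)+tF(\mu_1)+\frac\lambda2\,t(1-t)\,\mathcal W_2^2(\mu_0,\mu_1)\,.
\end{equation}
For twice differentiable interactions in the class considered below, \cite[Theorem 1]{Mon} gives
\begin{equation}\label{eq:Mon}
\omega_1(m_*^N)\ge\rho_1-\lambda-O(1/N)\,.
\end{equation}
A Gaussian model, whose partition function diverges at the threshold, shows in \cite{Mon} that the condition $\lambda<\rho_1$ cannot be dropped. We show that \eqref{eq:semi} keeps a precise spectral meaning past this threshold, once $\lambda$ is compared with the whole sequence $(\rho_k)$.

The closest counting result that we know is due to Koehler, Lee and Vuong \cite{KLV}. They prove a spectral gap above $N^{O(r)}$ eigenvalues for the Glauber dynamics of Ising models whose interaction matrix is approximately of rank $r$, and a similar result for the mean field Potts model. They also show that such higher-order gaps yield fast mixing from a data-based initialization. In those models a finite-dimensional order parameter is given. Here the interaction may have infinite rank and be non-linear, and the relevant dimension has to be extracted from \eqref{eq:semi}. Approximations of Gibbs measures by mixtures of product measures, centred at almost stationary points, go back to \cite{EG,Austin}. Their errors are measured per particle, which is too coarse to control a spectrum.

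\subsection{Results}

\begin{assu}\label{assu}\
\begin{enumerate}[label=(\roman*)]
\item The measure $\gamma$ satisfies a LSI.\label{a1}
\item The interaction $F$ has a flat derivative $\Phi_m\in\mathcal C^1(\R^d)$ and, for some $M\ge1$ and all $m,m'\in\mathcal P_2(\R^d)$,\label{a2}
\[
\|\Phi_m\|_{\mathcal C^1}\le M\,,\qquad\|\Phi_m-\Phi_{m'}\|_{\mathcal C^1}\le M\,\mathbf d(m,m')\,.
\]
\item $F$ is $\lambda$-semi-convex, with $\lambda\ge0$.\label{a3}
\item For some integer $K\ge0$ and some $\kappa>0$, $\rho_{K+1}\ge\lambda+\kappa$.\label{a4}
\end{enumerate}
\end{assu}

Only the first two items are restrictions. Indeed, \ref{a2} implies \ref{a3} with $\lambda=M$, and \ref{a4} holds for large $K$ since $\rho_k\ge e^{-2M}\omega_k(\gamma)$. There is no smallness condition, and nothing is assumed on the critical points of the free energy. Item \ref{a2} covers $F(\mu)=\frac12\int W\dd\mu^{\otimes2}$ for any symmetric $W\in\mathcal C^2_b$. The regime where \eqref{eq:Mon} is informative is $K=0$.

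\begin{thm}\label{thm:P}
Under Assumption~\ref{assu}, the following holds for all $N\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For all $T\ge2$,
\[
\cN_N\Big(\frac{\rho_1}T\Big)\le C\Big(1+\frac N{\ln T}\Big)^{K/2}.
\]
\item For all integers $j\ge0$ and all $\varepsilon\in(0,1)$,
\[
\cN_N\big((j+1-\varepsilon)\rho_1\big)\le C_{j,\varepsilon}\,N^{K/2+j}\,.
\]
\end{enumerate}
The constants depend only on $(V,M,\lambda,K,\kappa)$ and on their subscripts.
\end{thm}

The entropic counterpart is a defective LSI in which $m_*^N$, on the left hand side, is replaced by a simplex of product measures.

\begin{thm}\label{thm:LSI}
Let Assumption~\ref{assu} hold with $K\ge1$. There exists $C$, depending only on $(V,M,\lambda,K,\kappa)$, with the following property. For each $N\ge1$ there are $n\le CN^{K/2}$ measures $\Pi_1,\dots,\Pi_n$ of the form $\hat m^{\otimes N}$ such that every probability measure $\nu$ on $\R^{dN}$ with finite Fisher information satisfies
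\begin{equation}\label{eq:LSI}
\inf_{p}\ \mathcal H\Big(\nu\,\Big|\sum_{a=1}^np_a\Pi_a\Big)\le C\big(1+\mathcal I(\nu|m_*^N)\big)\,,
\end{equation}
where the infimum is over probability vectors $p$.
\end{thm}

The last result shows that none of these orders can be improved, whatever the confinement.

\begin{thm}\label{thm:sharp}
Let $\gamma$ satisfy a LSI. Let $K\ge1$, $\omega_K(\gamma)<\lambda<\omega_{K+1}(\gamma)$ and $\varepsilon>0$. There exist $M,\kappa,c>0$ and a family $\mathfrak F$ of smooth interactions with the following properties. Every $F\in\mathfrak F$ satisfies Assumption~\ref{assu} with the parameters $(M,\lambda,K,\kappa)$, and $|\ln(\rho_k/\omega_k(\gamma))|\le\varepsilon$ for all $k\ge1$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item For all $N\ge1$ and $T\ge2$, there is $F\in\mathfrak F$ such that
\[
\cN_N\Big(\frac{\rho_1}T\Big)\ge c\Big(1+\frac N{\ln T}\Big)^{K/2}.
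\]
\item There is one $F_0\in\mathfrak F$ such that, for all integers $j\ge0$ and all $E>j\,\omega_1(\gamma)$,
\[
\liminf_{N\to\infty}N^{-K/2-j}\,\cN_N(E)>0\,.
\]
\item For $F_0$, if \eqref{eq:LSI} holds for all $N$ with a fixed $C$ and with $n=n_N$ probability measures $\Pi_a$, product or not, then $\liminf N^{-K/2}n_N>0$.
\end{enumerate}
\end{thm}

In (a) the interaction depends on $N/\ln T$. A single interaction works for all $N$ and $T$ at the cost of a squared logarithm, see Remark~\ref{rem:fixed}. Theorems~\ref{thm:P}, \ref{thm:LSI} and \ref{thm:sharp} are proven in Sections~\ref{sec:P}, \ref{sec:LSI} and \ref{sec:sharp}. The first two rest on a decomposition established in Section~\ref{sec:loc}.

\subsection{Discussion and examples}

\subsubsection{A sequence of thresholds}

For $j=0$, Theorem~\ref{thm:P}(b) is a Poincar\'e inequality with constant $(1-\varepsilon)\rho_1$, valid for all functions orthogonal to $O(N^{K/2})$ eigenfunctions. Concavity is thus paid for in codimension, and not in the constant. For $K=0$ this complements \eqref{eq:Mon} without implying it: the loss of $\lambda$ affects only a bounded number of eigenvalues.

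The construction of Section~\ref{sec:sharp} also shows that the threshold in \eqref{eq:Mon} is sharp for every $\gamma$ satisfying a LSI. For any $\lambda>\omega_1(\gamma)$ it gives a fixed $\lambda$-semi-convex interaction, with $\rho_1$ as close as we like to $\omega_1(\gamma)$, for which the gap of $m_*^N$ is exponentially small (take two wells in \eqref{eq:well}).

For the standard Gaussian measure $\gamma$ and a non-integer $\lambda>1$, the integer of Theorem~\ref{thm:sharp} is $K=\binom{\lfloor\lambda\rfloor+d}{d}-1$. The extremal number of slow modes is of order $N^{d/2}$ for $1<\lambda<2$, of order $N^{d(d+3)/4}$ for $2<\lambda<3$, and so on.

\subsubsection{Number of metastable states}

Consider disjoint bounded domains of $\R^{dN}$ whose principal Dirichlet eigenvalues, that is their exit rates from quasi-stationarity, are at most $\rho_1/T$. By min-max there are at most $\cN_N(\rho_1/T)$ of them. Hence, for $a\in(0,1]$, at most $O(N^{(1-a)K/2})$ such domains can have a lifetime $e^{N^a}$.

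\subsubsection{An interaction of infinite rank}

Let $\gamma$ be the standard Gaussian measure and $F(\mu)=\frac12\int W\dd\mu^{\otimes2}$, with
\[
W(x,y)=Le^{-|x-y|^2}-\alpha e^{-|x-y|^2/(2\sigma^2)}\,,\qquad L,\alpha,\sigma>0\,.
\]
This is a bounded version of the repulsive-attractive model of \cite{Mon}. Both Gaussian kernels are positive definite, and the second has a feature map which is $\sigma^{-1}$-Lipschitz. So \eqref{eq:semi} holds with $\lambda=\alpha/\sigma^2$. Besides, $\rho_k\ge e^{-L-\alpha}\omega_k(\gamma)$. Theorem~\ref{thm:P} therefore applies for all values of the parameters, with $K=\binom{n+d}d-1$ and $n=\lfloor\alpha\sigma^{-2}e^{L+\alpha}\rfloor$.

\subsubsection{Limitations}

Assumption~\ref{assu}\ref{a2} excludes the quadratic interactions allowed in \cite{Mon}, and we do not track the dependence of the constants on $d$. Sharpness is meant over the class: a given model may have far fewer slow modes. Our extremal examples are not pair interactions, for which we do not determine the best exponent. Theorem~\ref{thm:sharp} does not cover the case where $\lambda$ is an eigenvalue of $\gamma$.

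\section{Localization near product measures}\label{sec:loc}

In Sections~\ref{sec:loc} to \ref{sec:LSI}, Assumption~\ref{assu} holds, and $c,C$ denote positive constants depending only on $(V,M,\lambda,K,\kappa)$, which may change from line to line. We write $\pi=m_*^N$, $\|f\|^2=\pi(f^2)$ and $\cE(f)=\pi(|\na f|^2)$. Test functions $f$ belong to $H^1(\pi)$.

There are three steps. A function of bounded energy lives on configurations which are self-consistent up to $N^{-1/2}$. By semi-convexity these configurations are $K$-dimensional at all larger scales. Near each of them, the Dirichlet form can be compared with that of a product measure.

\subsection{Elementary estimates}

By min-max, $\omega_k(\nu)\ge e^{-\osc\ln(\nu/\nu')}\omega_k(\nu')$. In particular $c\le\rho_1\le C$. By the Holley--Stroock lemma and tensorization \cite{BGL}, every $\Pi=\hat m^{\otimes N}$ satisfies
\begin{equation}\label{eq:prod}
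\Var_\Pi(g)+\Ent_\Pi(g^2)\le C\,\Pi(|\na g|^2)\,.
\end{equation}
We also have
\begin{equation}\label{eq:hat}
\|\ln(\hat m/\hat m')\|_\infty\le2M\mathbf d(m,m')\,,\qquad\|\hat m-\hat m'\|_1\le C\,\Var_\gamma(\Phi_m-\Phi_{m'})^{1/2}\,.
\end{equation}
The first bound is immediate. For the second, let $u=\Phi_{m'}-\Phi_m$ and $\nu_s\propto e^{-\Phi_m-su}\gamma$. Then $\partial_s\nu_s=(\nu_s(u)-u)\nu_s$ and $\nu_s\le e^{2M}\gamma$ for $s\in[0,1]$.

From \ref{a2} we get $\na_i[NF(\mu_\bx)]=\na\Phi_{\mu_\bx}(x_i)$ and
\begin{equation}\label{eq:taylor}
\Big|F(m')-F(m)-\int\Phi_m\dd(m'-m)\Big|\le M\|m'-m\|_1^2\,.
\end{equation}
Let $\pi_i$ (resp. $\pi_{i,l}$) be the conditional law under $\pi$ of the $i$-th particle (resp. of two particles $i\ne l$), the others being fixed at their positions in $\bx$. By \eqref{eq:taylor} with $m=\mu_\bx$,
\begin{equation}\label{eq:cond}
\|\ln(\pi_i/\hat\mu_\bx)\|_\infty+\|\ln(\pi_{i,l}/\hat\mu_\bx^{\otimes2})\|_\infty\le C/N\,.
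\end{equation}
Denoting by $P_i$ the integration of $x_i$ against $\pi_i$, it follows that
\begin{equation}\label{eq:condP}
\|f-P_if\|\le C\|\na_if\|\,.
\end{equation}

\subsection{Approximate self-consistency}

The first lemma adapts an argument used by Chatterjee \cite{Cha} to derive mean field equations.

\begin{lem}\label{lem:self}
Let $h:(\R^d)^N\to\R$ be a measurable function which varies by at most $1/N$ when one particle is moved. Set $S(\bx)=h(\bx)-\hat\mu_\bx^{\otimes N}(h)$. Then
\[
N\|Sf\|^2\le C\big(\|f\|^2+\cE(f)\big)\,,
\]
where $C$ depends only on $V$ and $M$.
\end{lem}

\begin{proof}
For a probability measure $\nu$ on $\R^d$, let
\[
h_i^\nu(\bx)=\int\big[h(x_1,\dots,x_i,y_{i+1},\dots,y_N)-h(x_1,\dots,x_{i-1},y_i,\dots,y_N)\big]\nu^{\otimes N}(\dd\by)\,.
\]
Then $\sum_ih_i^\nu=h-\nu^{\otimes N}(h)$. The integrand is bounded by $1/N$, so Pinsker's inequality gives $|h_i^\nu-h_i^{\nu'}|\le N^{-1}\sqrt{2N\mathcal H(\nu|\nu')}$. Let $h_i$ be $h_i^\nu$ evaluated at $\nu=\pi_i$. Since $\pi_i$ does not depend on $x_i$, we have $P_ih_i=0$. By \eqref{eq:cond}, $\mathcal H(\pi_i|\hat\mu_\bx)\le\|\pi_i/\hat\mu_\bx-1\|_\infty^2\le C/N^2$. Therefore
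\[
|h_i|\le\frac1N\,,\qquad\Big|S-\sum_ih_i\Big|\le\frac C{\sqrt N}\,.
\]
Changing one factor at a time gives $|\nu^{\otimes N}(h)-\nu'^{\otimes N}(h)|\le\|\nu-\nu'\|_1$. With \eqref{eq:hat}, this yields $|S-P_iS|\le C/N$. Using $P_ih_i=0$, then Jensen's inequality and \eqref{eq:condP},
\begin{align*}
\pi(f^2Sh_i)&=\pi\big(f^2(S-P_iS)h_i\big)+\pi\big((f^2-(P_if)^2)(P_iS)h_i\big)\\
&\le\frac C{N^2}\|f\|^2+\frac2N\|f-P_if\|\,\|fP_iS\|\\
&\le\frac C{N^2}\|f\|^2+\frac CN\|\na_if\|\Big(\|Sf\|+\frac{\|f\|}N\Big)\,.
\end{align*}
Summing over $i$,
\[
\|Sf\|^2\le\frac C{\sqrt N}\|f\|\|Sf\|+\frac CN\|f\|^2+C\sqrt{\frac{\cE(f)}N}\Big(\|Sf\|+\frac{\|f\|}N\Big)\,,
\]
and Young's inequality concludes.
\end{proof}

For $\nu\in\mathcal P_2(\R^d)$, let $\bar\Phi_\nu=\mathbb E\,\Phi_{\mu_\bY}$ with $\bY\sim\nu^{\otimes N}$. Coupling the samples coordinate by coordinate gives
\begin{equation}\label{eq:barlip}
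\|\bar\Phi_\nu-\bar\Phi_{\nu'}\|_{\mathcal C^1}\le M\,\mathbf d(\nu,\nu')\,.
\end{equation}
Bounding $\bar\Phi_\nu-\Phi_\nu$ by $M\,\mathbb E\,\mathbf d(\mu_\bY,\nu)$ would only give the rate $N^{-1/d}$ for $d\ge3$. We do better by using that $\Phi$ is a derivative.

\begin{lem}\label{lem:bias}
For all $\nu\in\mathcal P_2(\R^d)$, $\osc(\bar\Phi_\nu-\Phi_\nu)\le C/\sqrt N$.
\end{lem}

\begin{proof}
Let $t=N^{-1/2}$ and $F_y(m)=F((1-t)m+t\delta_y)$. As in \cite{CST}, go from $\nu$ to $\mu_\bY$ in $N$ steps, adding $(\delta_{Y_k}-\nu)/N$ at step $k$. In the expansion \eqref{eq:taylor} of each step, the linear term has mean zero. Hence $|\mathbb EF_y(\mu_\bY)-F_y(\nu)|\le4M/N$. By \eqref{eq:taylor} again, for all $m,y,y'$,
\[
\big|F_y(m)-F_{y'}(m)-t(\Phi_m(y)-\Phi_m(y'))\big|\le8Mt^2\,.
\]
Applying this to $m=\mu_\bY$ and to $m=\nu$ gives $t\osc(\bar\Phi_\nu-\Phi_\nu)\le16Mt^2+8M/N$.
\end{proof}

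We now introduce a pseudo-distance between configurations and a measure of the lack of self-consistency:
\[
D(\bx,\bx')=\sqrt N\,\|\na\Phi_{\mu_\bx}-\na\Phi_{\mu_{\bx'}}\|_{L^2(\gamma)}\,,\qquad
\Delta(\bx)=\sqrt N\,\|\na\Phi_{\mu_\bx}-\na\bar\Phi_{\hat\mu_\bx}\|_{L^2(\gamma)}\,.
\]
Both are invariant under permutations of the particles and bounded by $2M\sqrt N$. By \eqref{eq:hat}, the Poincar\'e inequality for $\gamma$ and \ref{a2},
\begin{equation}\label{eq:D}
c\sqrt N\,\|\hat\mu_\bx-\hat\mu_{\bx'}\|_1\le D(\bx,\bx')\le M|\bx-\bx'|\,.
\end{equation}
With \eqref{eq:barlip}, this shows that $\Delta$ is $C$-Lipschitz. Apply Lemma~\ref{lem:self} to $h(\bx)=\partial_l\Phi_{\mu_\bx}(y)/M$, sum over $l$ and integrate against $\gamma(\dd y)$. We obtain
\begin{equation}\label{eq:Delta}
\pi(\Delta^2f^2)\le C\big(\|f\|^2+\cE(f)\big)\,.
\end{equation}

\subsection{The almost self-consistent configurations are $K$-dimensional}

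Semi-convexity is used only in the next lemma. The idea that finitely many modes determine a stationary solution is classical for dissipative equations \cite{FT}.

\begin{lem}\label{lem:cover}
There is a constant $A\ge1$ such that, for all $R\ge1$, there exists a finite set $\cZ_R\subset\{\Delta\le R\}$ with the following properties. If $\Delta(\bx)\le R$, then $D(\bx,\bz)\le AR$ for some $\bz\in\cZ_R$. For all $\bx\in\R^{dN}$ and $s\ge1$,
\begin{equation}\label{eq:overlap}
\#\{\bz\in\cZ_R:\ D(\bx,\bz)\le sR\}\le Cs^K\,.
\end{equation}
In particular, $|\cZ_R|\le C(1+\sqrt N/R)^K$.
\end{lem}

\begin{proof}
Let $\eta=R/\sqrt N$. For $\bx\in\{\Delta\le R\}$, set $a_\bx=\hat\mu_\bx$ and let $b_\bx$ be the local equilibrium of $a_\bx$. By Lemma~\ref{lem:bias} and the Poincar\'e inequality for $\gamma$, $\Var_\gamma(\Phi_{\mu_\bx}-\Phi_{a_\bx})\le C\eta^2$. Then \eqref{eq:hat} and \ref{a2} give
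\begin{equation}\label{eq:almost}
\|a_\bx-b_\bx\|_1\le C\eta\,,\qquad\osc\big(\ln(b_\bx/\gamma)+\Phi_{b_\bx}\big)=\osc(\Phi_{b_\bx}-\Phi_{a_\bx})\le C\eta\,.
\end{equation}

Fix $\delta\in(0,1]$ with $e^{2\delta}\lambda<\lambda+\kappa$. The probability measures bounded by $e^{2M}\gamma$ form a tight set, which is thus totally bounded for $\mathbf d$. Split it into at most $C$ cells of diameter at most $\delta/(2M)$, and sort the points $\bx\in\{\Delta\le R\}$ into classes according to the cell of $a_\bx$. It suffices to treat one class, and then to take the union of the sets obtained.

Let $\nu=b_{\bx_0}$ for some $\bx_0$ in the class. By \eqref{eq:hat}, $|\ln(b_\bx/\nu)|\le\delta$ throughout the class. Let $(e_k)_{k\ge0}$ be orthonormal eigenfunctions for $\nu$, with eigenvalues $\omega_k=\omega_k(\nu)\ge\rho_k$, and set
\[
p(\bx)=\big(b_\bx(e_k)\big)_{1\le k\le K}\in\R^K\,.
\]
Take $\bx,\bx'$ in the class, write $b=b_\bx$, $b'=b_{\bx'}$, and expand $u=(b-b')/\nu=\sum_{k\ge1}u_ke_k$.

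The function $\psi=\sum_{k\ge1}u_ke_k/\omega_k$ solves $-\na\cdot(\nu\na\psi)=b-b'$. So $b_t=(1-t)b'+tb$ solves the continuity equation with flux $\nu\na\psi$, and $b_t\ge e^{-\delta}\nu$. As in \cite{Peyre}, the Benamou--Brenier inequality \cite[Theorem 8.3.1]{AGS} gives
\[
\mathcal W_2^2(b,b')\le e^\delta\nu(|\na\psi|^2)=e^\delta\sum_{k\ge1}\frac{u_k^2}{\omega_k}\,.
\]
Differentiating \eqref{eq:semi} at $t=0$ and $t=1$ gives $\int(\Phi_b-\Phi_{b'})\dd(b-b')\ge-\lambda\mathcal W_2^2(b,b')$. Moreover $(b-b')\ln(b/b')\ge(b-b')^2/\max(b,b')\ge e^{-\delta}u^2\nu$. Adding these bounds and using \eqref{eq:almost},
\[
\sum_{k\ge1}\Big(e^{-\delta}-\frac{\lambda e^\delta}{\omega_k}\Big)u_k^2\le\int\Big(\ln\frac b{b'}+\Phi_b-\Phi_{b'}\Big)\dd(b-b')\le C\eta\|u\|_{L^2(\nu)}\,.
\]
The coefficient of $u_k^2$ is at least $c$ for $k>K$, by \ref{a4}, and at least $-C$ for $k\le K$. Hence $\|u\|_{L^2(\nu)}\le C(\eta+|p(\bx)-p(\bx')|)$. By \eqref{eq:barlip} and \eqref{eq:almost}, we deduce
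\begin{equation}\label{eq:up}
D(\bx,\bx')\le2R+M\sqrt N\|a_\bx-a_{\bx'}\|_1\le C\big(R+\sqrt N|p(\bx)-p(\bx')|\big)\,.
\end{equation}
Conversely, by \eqref{eq:hat} and \eqref{eq:D},
\begin{equation}\label{eq:down}
|p(\bx)-p(\bx')|\le\|u\|_\infty\le C\|a_\bx-a_{\bx'}\|_1\le CD(\bx,\bx')/\sqrt N\,.
\end{equation}
Select a maximal subset of the class on which the values of $p$ are at mutual distances at least $\eta$. The covering property follows from \eqref{eq:up}. The bound \eqref{eq:overlap} follows from \eqref{eq:down} by comparing volumes in $\R^K$. The last claim uses $D\le2M\sqrt N$.
\end{proof}

\subsection{Decomposition of the Dirichlet form}

For a configuration $\bz$, set $\Pi_\bz=\hat\mu_\bz^{\otimes N}$, $G_\bz=\ln(\Pi_\bz/\pi)$ and $D_\bz=D(\cdot,\bz)$. At fixed $N$ the function $G_\bz$ is bounded and Lipschitz, so $H^1(\Pi_\bz)=H^1(\pi)$.

\begin{lem}\label{lem:G}
For $\mu\in\{\pi,\Pi_\bz\}$, we have $\mu(|\na G_\bz|^2f^2)\le C\mu\big((1+D_\bz^2)f^2+|\na f|^2\big)$.
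\end{lem}

\begin{proof}
Here $P_i$ denotes the integration of $x_i$ against its conditional law under $\mu$. In both cases this law is at most $C\gamma$, and \eqref{eq:condP} holds in $L^2(\mu)$. We have $\na_iG_\bz=\na\Phi_{\mu_\bx}(x_i)-\na\Phi_{\mu_\bz}(x_i)$, and moving $x_i$ changes the function $\na\Phi_{\mu_\bx}$ by at most $M/N$. Thus $|\na_iG_\bz|\le2M$ and $P_i|\na_iG_\bz|^2\le C(1+D_\bz^2)/N$ pointwise. By Jensen's inequality,
\begin{align*}
\mu(|\na_iG_\bz|^2f^2)&\le2\mu\big(|\na_iG_\bz|^2(P_if)^2\big)+8M^2\mu\big((f-P_if)^2\big)\\
&\le2\mu\big(f^2P_i|\na_iG_\bz|^2\big)+C\mu(|\na_if|^2)\,.
\end{align*}
It remains to sum over $i$.
\end{proof}

Fix $R\ge1$. Let $R_k=2^kR$, and let $k_*\ge0$ be the least integer with $R_{k_*}\ge2M\sqrt N$. Set
\[
\mathcal A_R=\{(k,\bz):\ 0\le k\le k_*,\ \bz\in\cZ_{R_k}\}\,,
\]
and write $\Pi_a=\Pi_\bz$ for $a=(k,\bz)$. We use a quadratic partition of unity, as in the IMS localization method \cite{CFKS}.

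\begin{prop}\label{prop:dec}
There are linear maps $f\mapsto g_a$, $a\in\mathcal A_R$, which commute with permutations of the particles, such that $\sum_ag_a^2\,\Pi_a=f^2\pi$ and
\begin{align}
\sum_{a\in\mathcal A_R}\Pi_a(|\na g_a|^2)&\le C\big(R^2\|f\|^2+\cE(f)\big)\,,\label{eq:energy}\\
\sum_{\bz\in\cZ_R}\Pi_\bz(g_{0,\bz}^2)&\ge\|f\|^2-\frac C{R^2}\big(\|f\|^2+\cE(f)\big)\,.\label{eq:mass}
\end{align}
\end{prop}

\begin{proof}
Here and in the rest of the paper, $\theta(s)=\min(1,(2-s)_+)$. Define
\[
\tilde\chi_{0,\bz}=\theta\Big(\frac{D_\bz}{AR}\Big)\theta\Big(\frac\Delta R\Big)\,,\qquad
\tilde\chi_{k,\bz}=\theta\Big(\frac{D_\bz}{AR_k}\Big)\theta\Big(\frac\Delta{R_k}\Big)\Big(1-\theta\Big(\frac{4\Delta}{R_k}\Big)\Big)\quad(k\ge1)\,.
\]
These functions are symmetric and $C$-Lipschitz. At each point one of them equals $1$: take the least $k$ with $\Delta\le R_k$ and apply Lemma~\ref{lem:cover}. Each point belongs to at most $C$ supports, by \eqref{eq:overlap} and because at most five values of $k$ contribute. Hence $\chi_a=\tilde\chi_a/(\sum_{a'}\tilde\chi_{a'}^2)^{1/2}$ satisfies $\sum_a\chi_a^2=1$ and $\sum_a|\na\chi_a|^2\le C$ almost everywhere.

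For $a=(k,\bz)$, set $g_a=\chi_afe^{-G_\bz/2}$, so that $g_a^2\Pi_a=\chi_a^2f^2\pi$. On the support of $\chi_a$ we have $D_\bz\le8A(R+\Delta)$. By Lemma~\ref{lem:G} applied to $\chi_af$,
\begin{align*}
\Pi_a(|\na g_a|^2)&\le2\pi(|\na(\chi_af)|^2)+\tfrac12\pi(|\na G_\bz|^2\chi_a^2f^2)\\
&\le C\pi\big(|\na(\chi_af)|^2+(R^2+\Delta^2)\chi_a^2f^2\big)\,.
\end{align*}
Summing and using \eqref{eq:Delta} gives \eqref{eq:energy}. On $\{\Delta\le R/2\}$ only $k=0$ contributes, so \eqref{eq:mass} follows from \eqref{eq:Delta} and Markov's inequality.
\end{proof}

\section{Higher-order Poincar\'e inequalities}\label{sec:P}

\subsection{Eigenvalues of order one}

A product measure has only boundedly many \emph{symmetric} eigenfunctions below a given level, a fact familiar from the excitation spectrum of Bose gases \cite{LNSS}. To use it, we show that a function of low energy is close to being symmetric in the sense of representation theory.

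We need two standard facts \cite{OV}. The irreducible representations of $\mathfrak S_N$ are indexed by Young diagrams $\tau$ with $N$ boxes, whose first row has length $\tau_1$. First, the restriction to $\mathfrak S_N$ of an irreducible representation $\tau'$ of $\mathfrak S_{N+1}$ is the sum of the $\tau$ obtained by removing one box from $\tau'$. Second, if $t_i$ is the transposition $(i,N+1)$, the Jucys--Murphy element $\sum_{i\le N}t_i$ acts on this copy of $\tau$ as a scalar. This scalar is the column index minus the row index of the removed box, which is at most $\tau_1$. The use of an extra particle below is inspired by the octopus inequality of \cite{CLR}.

\begin{lem}\label{lem:rep}
If $f$ belongs to an irreducible subrepresentation of $H^1(\pi)$ of type $\tau$, then
\[
\sqrt{\cE(f)}\ge\Big(e^{-C/N}\sqrt{(N-\tau_1)\rho_1}-\frac M{2\sqrt N}\Big)\|f\|\,.
\]
\end{lem}

\begin{proof}
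Let $\pi^+=m_*^{N+1}$. Its marginal on the first $N$ particles is $e^\psi\pi$, where
\[
e^{\psi(\bx)}\propto\int\exp\big(NF(\mu_\bx)-(N+1)F(\mu_{(\bx,y)})\big)\gamma(\dd y)\,.
\]
The gradient in $x_i$ of the exponent is $\na\Phi_{\mu_\bx}(x_i)-\na\Phi_{\mu_{(\bx,y)}}(x_i)$, whose norm is at most $M/N$. So $\psi$ is symmetric and $|\na\psi|\le M/\sqrt N$. View $g=fe^{-\psi/2}$ as a function of $N+1$ particles. It is of type $\tau$ under $\mathfrak S_N$, and
\[
\pi^+(g^2)=\|f\|^2\,,\qquad\pi^+(|\na g|^2)^{1/2}\le\sqrt{\cE(f)}+\frac M{2\sqrt N}\|f\|\,.
\]
The group $\mathfrak S_{N+1}$ acts unitarily on $L^2(\pi^+)$. Splitting the module generated by $g$ into orthogonal irreducible ones, the facts recalled above give
\[
(N-\tau_1)\pi^+(g^2)\le\sum_{i=1}^N\pi^+\big(g\,(g-t_ig)\big)=\frac12\sum_{i=1}^N\pi^+\big((g-t_ig)^2\big)\,.
\]
In the $i$-th term, condition on all particles except $i$ and $N+1$. By \eqref{eq:cond}, the conditional law is within a factor $e^{C/N}$ of some $\hat m^{\otimes2}$. As $g$ does not depend on $x_{N+1}$,
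\[
\tfrac12\hat m^{\otimes2}\big((g-t_ig)^2\big)=\Var_{\hat m}(x_i\mapsto g)\le\rho_1^{-1}\hat m^{\otimes2}(|\na_ig|^2)\,.
\]
Going back to $\pi^+$, we get $(N-\tau_1)\rho_1\pi^+(g^2)\le e^{2C/N}\pi^+(|\na g|^2)$, which concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:P}(b)]
Let $E=(j+1-\varepsilon)\rho_1$, and let $\mathcal V$ be the span of the eigenfunctions of $\pi$ with eigenvalue at most $E$. Since $\osc\ln(\pi/\gamma^{\otimes N})\le2MN$, any bounded range of $N$ is handled by comparison with $\gamma^{\otimes N}$. We thus assume that $N>j$ is large in terms of $j$ and $\varepsilon$.

By Lemma~\ref{lem:rep}, every irreducible component of $\mathcal V$ has $\tau_1\ge N-j$. By the branching rule, it contains a non-zero vector fixed by $\mathfrak S_{N-j}$. The orbit of this vector spans the component and has at most $N^j$ elements. Hence $\dim\mathcal V\le N^j\dim\mathcal V'$, where $\mathcal V'$ is the space of $\mathfrak S_{N-j}$-invariant functions in $\mathcal V$.

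By Proposition~\ref{prop:dec}, there are $R$ and $\Lambda$, depending on $j$ but not on $N$, such that every $f\in\mathcal V'$ with $\|f\|=1$ satisfies
\begin{equation}\label{eq:contra}
\sum_{\bz\in\cZ_R}\Pi_\bz(g_{0,\bz}^2)\ge\frac12\,,\qquad\sum_{\bz\in\cZ_R}\Pi_\bz(|\na g_{0,\bz}|^2)\le\frac\Lambda3\,.
\end{equation}
Let $Q_\bz$ be the spectral projector of $\Pi_\bz$ on $[0,\Lambda]$. By \eqref{eq:contra}, the linear map $f\mapsto(Q_\bz g_{0,\bz})_{\bz\in\cZ_R}$ is injective on $\mathcal V'$. Each $Q_\bz g_{0,\bz}$ is $\mathfrak S_{N-j}$-invariant.

The range of $Q_\bz$ is spanned by the tensor products of one-particle eigenfunctions whose eigenvalues have sum at most $\Lambda$. In such a product at most $\Lambda/\rho_1$ factors are non-constant, and each factor has at most $n=\#\{k\ge0:\omega_k(\gamma)\le e^{2M}\Lambda\}$ possible values. The $\mathfrak S_{N-j}$-invariant part of this range thus has dimension at most $n^{j+\Lambda/\rho_1}$. We conclude that $\dim\mathcal V'\le C_j|\cZ_R|\le C_jN^{K/2}$.
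\end{proof}

\subsection{Small eigenvalues}

We now let $R$ be large, and show that each point of $\cZ_R$ accounts for at most one eigenvalue below $e^{-C_1R^2}$. The difficulty is that $\pi$ is comparable to a multiple of $\Pi_\bz$ only outside an exceptional set. The next lemma shows that this set is small.

\begin{lem}\label{lem:tail}
For $\bz\in\cZ_R$, let $Y_\bz=|G_\bz-\Pi_\bz(G_\bz)|+D_\bz^2$. There is a constant $s_0>0$ such that
\[
\Pi_\bz\big((1+|\na Y_\bz|^2)e^{s_0Y_\bz}\big)\le e^{CR^2}\,.
\]
\end{lem}

\begin{proof}
We drop the subscript $\bz$. Since $\Delta(\bz)\le R$,
\[
D(\bx)\le R+\sqrt N\|\na\Phi_{\mu_\bx}-\na\bar\Phi_{\hat\mu_\bz}\|_{L^2(\gamma)}\,.
\]
The linear interaction $\mu\mapsto\mu(\Phi_{\mu_\bz})$ satisfies \ref{a2}. Its Gibbs measure is $\Pi$ and all its local equilibria equal $\hat\mu_\bz$. Applying Lemma~\ref{lem:self} to it, with the same functions $h$ as for \eqref{eq:Delta}, gives $\Pi(D^2f^2)\le C\,\Pi(R^2f^2+|\na f|^2)$. With Lemma~\ref{lem:G},
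\begin{equation}\label{eq:form}
\Pi\big((|\na G|^2+D^2)f^2\big)\le C\,\Pi(R^2f^2+|\na f|^2)\,.
\end{equation}
Taking $f=1$ and using \eqref{eq:prod} yields $\Pi(Y)\le CR^2$.

Next, $Y$ is bounded and $|\na Y|^2\le2|\na G|^2+8M^2D^2$. Take $f=e^{sY/2}$ in \eqref{eq:form}, with $0<s\le s_0$ and $s_0$ small enough to absorb the gradient term. This gives $\Pi(|\na Y|^2e^{sY})\le CR^2\,\Pi(e^{sY})$. We finish with Herbst's argument: by \eqref{eq:prod},
\[
\frac{\dd}{\dd s}\Big(\frac1s\ln\Pi(e^{sY})\Big)=\frac{\Ent_\Pi(e^{sY})}{s^2\,\Pi(e^{sY})}\le CR^2\,,
\]
so that $\ln\Pi(e^{s_0Y})\le CR^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:P}(a)]
We claim that, for some constants $R_0$ and $C_1$,
\begin{equation}\label{eq:claim}
\cN_N(e^{-C_1R^2})\le|\cZ_R|\qquad\text{for all }R\ge R_0\,.
\end{equation}
For $T$ larger than a constant, the result follows by taking $R^2=\ln T/(2C_1)$. For the remaining $T\ge2$, it follows from (b) with $j=0$ and $\varepsilon=1/2$.

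Let $\mathcal V$ be the span of the eigenfunctions with eigenvalue at most $e^{-C_1R^2}\le1$, and write $g_\bz=g_{0,\bz}$. By Proposition~\ref{prop:dec}, if $R_0$ is large, every $f\in\mathcal V$ with $\|f\|=1$ satisfies
\begin{equation}\label{eq:two}
\frac12\le\sum_{\bz\in\cZ_R}\Pi_\bz(g_\bz^2)\le1\,,\qquad\sum_{\bz\in\cZ_R}\Pi_\bz(|\na g_\bz|^2)\le CR^2\,.
\end{equation}
In particular $n=|\cZ_R|\ge1$. Suppose that $\dim\mathcal V>n$.

\emph{Choice of $f$.} Let $L\ge1$ be a constant to be fixed; the constants $C$ below do not depend on it. By Lemma~\ref{lem:tail}, there is $B=B(L)$ such that
\begin{equation}\label{eq:B}
\int_{\{Y_\bz>BR^2\}}(1+|\na Y_\bz|^2)\,\dd\Pi_\bz\le e^{-LR^2}\,.
\end{equation}
Let $\xi_\bz=\theta(1+Y_\bz-BR^2)$ and $[s]=\max(-1,\min(1,s))$. For $f$ in the unit sphere of $\mathcal V$, set
\[
t_\bz=\Big(e^{LR^2}\Pi_\bz(\xi_\bz^2|\na f|^2)+\frac1{8n}\Big)^{1/2},\qquad u_\bz=\xi_\bz\,[f/t_\bz]\,.
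\]
The map $f\mapsto(\Pi_\bz(u_\bz))_{\bz\in\cZ_R}\in\R^n$ is odd and continuous on a sphere of dimension at least $n$. By the Borsuk--Ulam theorem it vanishes at some $f$, which we now fix.

\emph{The exceptional sets.} By \eqref{eq:prod} and \eqref{eq:B},
\[
\Pi_\bz(u_\bz^2)\le C\big(t_\bz^{-2}\Pi_\bz(\xi_\bz^2|\na f|^2)+\Pi_\bz(|\na\xi_\bz|^2)\big)\le Ce^{-LR^2}\,.
\]
We have $u_\bz^2=1$ wherever $Y_\bz\le BR^2$ and $|f|>t_\bz$. So the set $\mathcal B_\bz=\{Y_\bz>BR^2\}\cup\{|f|>t_\bz\}$ satisfies $\Pi_\bz(\mathcal B_\bz)\le Ce^{-LR^2}$. The variational formula for the entropy gives
\[
LR^2\int_{\mathcal B_\bz}g_\bz^2\,\dd\Pi_\bz\le\Ent_{\Pi_\bz}(g_\bz^2)+\Pi_\bz(g_\bz^2)\ln\big(1+e^{LR^2}\Pi_\bz(\mathcal B_\bz)\big)\,.
\]
By \eqref{eq:prod} and \eqref{eq:two}, $\sum_\bz\int_{\mathcal B_\bz}g_\bz^2\dd\Pi_\bz\le C/L$. We fix $L$ so that this is at most $1/4$.

\emph{The main part.} Since $g_\bz^2\Pi_\bz\le f^2\pi$, it follows from \eqref{eq:two} that
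\[
\frac14\le\sum_{\bz\in\cZ_R}\int_{\mathcal B_\bz^c}f^2\dd\pi\le\sum_{\bz\in\cZ_R}t_\bz^2\,\pi(Y_\bz\le BR^2)\,.
\]
Write $\bar G=\Pi_\bz(G_\bz)$. Then $\pi(Y_\bz\le BR^2)\le e^{-\bar G+BR^2}$. Where $\xi_\bz\ne0$, we have $\Pi_\bz\le e^{\bar G+(B+1)R^2}\pi$ and $D_\bz^2\le(B+1)R^2$. Therefore
\[
t_\bz^2\,\pi(Y_\bz\le BR^2)\le\frac1{8n}+e^{(L+2B+1)R^2}\int_{\{D_\bz\le\sqrt{B+1}\,R\}}|\na f|^2\dd\pi\,.
\]
Summing and using \eqref{eq:overlap},
\[
\frac18\le C(B+1)^{K/2}e^{(L+2B+1)R^2}\cE(f)\le C(B+1)^{K/2}e^{(L+2B+1-C_1)R^2}\,.
\]
This is a contradiction if $C_1$ is large enough, and \eqref{eq:claim} is proven.
\end{proof}

\section{Log-Sobolev inequality}\label{sec:LSI}

\begin{proof}[Proof of Theorem~\ref{thm:LSI}]
We take the measures $\Pi_a$, $a\in\mathcal A_1$. Since $K\ge1$ and $2^{k_*}\le4M\sqrt N$, Lemma~\ref{lem:cover} gives
\[
|\mathcal A_1|\le C\sum_{k=0}^{k_*}(1+2^{-k}\sqrt N)^K\le CN^{K/2}\,.
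\]
Write $\nu=f^2\pi$ and apply Proposition~\ref{prop:dec} with $R=1$. Then $\nu=\sum_ag_a^2\Pi_a$, and $p_a=\Pi_a(g_a^2)$ defines a probability vector. By the joint convexity of the relative entropy, \eqref{eq:prod} and \eqref{eq:energy},
\[
\mathcal H\Big(\nu\,\Big|\sum_ap_a\Pi_a\Big)\le\sum_a\Ent_{\Pi_a}(g_a^2)\le C\big(1+\cE(f)\big)\,.\qedhere
\]
\end{proof}

\section{Sharpness}\label{sec:sharp}

We now prove Theorem~\ref{thm:sharp}. The interaction will cancel the entropy cost of moving the first $K$ modes of $\gamma$, which produces a $K$-dimensional ball of equilibria. We then dig wells in this ball. Constants in this section may depend on $V$, $\lambda$, $\varepsilon$ and on the auxiliary functions chosen, but not on $N$, $T$ or the wells. Euclidean balls of $\R^K$ are denoted by $\B(y,r)$.

\subsection{Construction of the interactions}

The space $\mathcal C_c^\infty$ is dense in $H^1(\gamma)$. Approximating the first $K$ non-constant eigenfunctions, then centring and orthonormalizing, we find $\ell<\lambda$ and a smooth $\varphi:\R^d\to\R^K$, constant outside a compact set, such that
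\[
\gamma(\varphi)=0\,,\qquad\gamma(\varphi\varphi^\top)=\Id\,,\qquad\gamma(w)\le\ell\,\Id\,,\qquad\text{where }w=(\na\varphi_k\cdot\na\varphi_l)_{k,l\le K}\,.
\]
Fix $\delta\in(0,1)$ with $(1+2\delta)(\ell+5\delta)<\lambda$. Let $\chi$ be a smooth function on symmetric matrices, with values in $[0,1]$, such that $\chi(S)=1$ if $|S-\gamma(w)|\le3\delta$ and $\chi(S)=0$ if $|S-\gamma(w)|\ge4\delta$ (Hilbert--Schmidt norm). Our interactions have the form
\begin{equation}\label{eq:F}
F(\mu)=\chi(\mu(w))\,q(\mu(\varphi))\,.
\end{equation}
Without $\chi$, the usual bound on the semi-convexity constant would involve the supremum of $w$. The factor $\chi$ replaces it by $\gamma(w)$, that is, by the eigenvalue.

\begin{lem}\label{lem:semi}
There is $\epsilon_0>0$ such that \eqref{eq:F} is $\lambda$-semi-convex for every $q\in\mathcal C^2(\R^K)$ with $\|q\|_{\mathcal C^1}\le\epsilon_0$ and $\na^2q\ge-(1+2\delta)\Id$.
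\end{lem}

\begin{proof}
Let $\mu_t=(1-t)\mu_0+t\mu_1$, $W=\mathcal W_2(\mu_0,\mu_1)$ and $k(t)=F(\mu_t)$. As $\varphi$ and $w$ are Lipschitz,
\[
|k'(t)|\le C\epsilon_0W\,,\qquad k''(t)\ge-(1+2\delta)\,\chi(\mu_t(w))\,|\mu_1(\varphi)-\mu_0(\varphi)|^2-C\epsilon_0W^2\,.
\]
Let $W_0=\delta/(2\,\mathrm{Lip}(w))$. If $W\ge W_0$, then
\[
k(t)-(1-t)k(0)-tk(1)\le2t(1-t)\|k'\|_\infty\le\frac{2C\epsilon_0}{W_0}\,t(1-t)W^2\,,
\]
which gives \eqref{eq:semi} for small $\epsilon_0$.

Suppose now that $W<W_0$, and let $t$ be such that $\chi(\mu_t(w))>0$. Let $(\tilde\mu_s)_{s\in[0,1]}$ be a $\mathcal W_2$-geodesic from $\mu_0$ to $\mu_1$. Then $|\tilde\mu_s(w)-\mu_t(w)|\le2\,\mathrm{Lip}(w)W\le\delta$, so $\tilde\mu_s(w)\le(\ell+5\delta)\Id$. For any unit vector $e\in\R^K$, the Cauchy--Schwarz inequality along the geodesic gives
\[
|e\cdot(\mu_1(\varphi)-\mu_0(\varphi))|\le W\int_0^1\big(e\cdot\tilde\mu_s(w)e\big)^{1/2}\dd s\le W\sqrt{\ell+5\delta}\,.
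\]
Hence $k''\ge-\lambda W^2$ on $[0,1]$ for small $\epsilon_0$, which again gives \eqref{eq:semi}.
\end{proof}

Let $J(y)=\sup_{a\in\R^K}\{a\cdot y-\ln\gamma(e^{a\cdot\varphi})\}$ be the Cram\'er transform of $\varphi$. It is convex, and smooth near $0$, with $J(0)=0$, $\na J(0)=0$ and $\na^2J(0)=\Id$. For $y$ near $0$,
\[
\gamma_y=\exp\big(J(y)+\na J(y)\cdot(\varphi-y)\big)\,\gamma
\]
is a probability measure under which $\varphi$ has mean $y$ and covariance $\na^2J(y)^{-1}$. Take $r\in(0,1)$ small enough that, on $\B(0,4r)$,
\[
\tfrac12\Id\le\na^2J\le(1+\delta)\Id\,,\qquad|\gamma_y(w)-\gamma(w)|\le\delta\,.
\]
Then $J\le r^2$ on $\B(0,r)$ and $J>2r^2$ outside $\B(0,3r)$. Let $\vartheta$ be smooth, concave and non-decreasing, with $\vartheta(s)=s$ for $s\le1$ and $\vartheta$ constant on $[2,\infty]$. The function $q_0=-r^2\vartheta(J/r^2)$ is smooth and equals $-J$ on $\B(0,r)$. It satisfies $\na^2q_0\ge-(1+\delta)\Id$, because $0\le\vartheta'\le1$ and $\vartheta''\le0$.

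Let $\zeta\in\mathcal C_c^\infty(\B(0,1),[0,1])$ equal $1$ on $\B(0,1/2)$. We define $\mathfrak F$ as the set of interactions \eqref{eq:F} with
\begin{equation}\label{eq:q}
q=q_0-r\sum_nh_n^2\,\zeta\Big(\frac{\cdot-y_n}{h_n}\Big)\,,
\end{equation}
where the $\B(y_n,3h_n)$ are finitely many disjoint balls in $\B(0,r)$. We call $(y_n,h_n)$ a \emph{well}, and we let $F_0$ be the interaction with no well.

With $C$ independent of $r$ and of the wells, we have
\[
\|q\|_{\mathcal C^1}\le Cr\,,\qquad\|\na^2q\|_\infty\le C\,,\qquad\na^2q\ge-(1+\delta+Cr)\Id\,.
\]
The flat derivative
\[
\Phi_m=q(m(\varphi))\,\na\chi(m(w))\cdot w+\chi(m(w))\,\na q(m(\varphi))\cdot\varphi
\]
thus satisfies \ref{a2} with a fixed $M$, and $\|\Phi_m\|_\infty\le Cr$. Consequently $|\ln(\rho_k/\omega_k(\gamma))|\le Cr$ for all $k\ge1$. We fix $r$ so small that this is at most $\varepsilon$, that Lemma~\ref{lem:semi} applies, and that \ref{a4} holds with $\kappa=(\omega_{K+1}(\gamma)-\lambda)/2$. From now on constants may depend on $r$.

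\subsection{Test functions}

Write $\bar\varphi=\mu_\bx(\varphi)$ and $\bar w=\mu_\bx(w)$. Both are $C/\sqrt N$-Lipschitz functions of $\bx$. On $\{|\bar\varphi|\le r\}$, define the measure $\mathsf m=e^{NJ(\bar\varphi)}\gamma^{\otimes N}$. For any $y\in\B(0,r)$,
\begin{equation}\label{eq:tilt}
\mathsf m=\exp\Big(N\big[J(\bar\varphi)-J(y)-\na J(y)\cdot(\bar\varphi-y)\big]\Big)\gamma_y^{\otimes N}\,,
\end{equation}
and the bracket lies in $[0,|\bar\varphi-y|^2]$. On $\Omega=\{|\bar\varphi|\le r,\ |\bar w-\gamma(w)|\le3\delta\}$, the Gibbs measure $\pi=m_*^N$ is proportional to
\[
\tilde\pi=\exp\Big(Nr\sum_nh_n^2\,\zeta\Big(\frac{\bar\varphi-y_n}{h_n}\Big)\Big)\mathsf m\,.
\]
When $\B(y,3h)\subset\B(0,r)$, consider the symmetric function
\[
f_{y,h}=\theta\Big(\frac{|\bar\varphi-y|}h\Big)\,\theta\Big(\frac{|\bar w-\gamma(w)|}\delta-1\Big)\,.
\]
It is supported in $\Omega\cap\{|\bar\varphi-y|\le2h\}$, so its Rayleigh quotient can be computed with $\tilde\pi$. We keep the notations $\cE$ and $\|\cdot\|$.

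\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $(y,h)$ be a well, and assume that $\beta=Nh^2$ is larger than a suitable constant. Note that $\beta\le N$. By \eqref{eq:tilt} and Chebyshev's inequality,
\[
\tilde\pi(f_{y,h}^2)\ge e^{r\beta}\,\gamma_y^{\otimes N}\big(|\bar\varphi-y|\le h/2,\ |\bar w-\gamma(w)|\le2\delta\big)\ge\tfrac12e^{r\beta}\,.
\]
Cover the closure of $\B(y,2h)$ by $C\beta^{K/2}$ balls $\B(y',N^{-1/2})$ centred in it. By \eqref{eq:tilt} at $y'$, the event $\{\bar\varphi\in\B(y',N^{-1/2})\}$ has $\mathsf m$-measure at most $e$. By Hoeffding's inequality, its intersection with $\{|\bar w-\gamma(w)|\ge2\delta\}$ has $\mathsf m$-measure at most $Ce^{-cN}$.

Both factors of $f_{y,h}$ have gradients bounded by $C$. The gradient of the first vanishes outside $\{h\le|\bar\varphi-y|\le2h\}$, and on this set $\tilde\pi=\mathsf m$. The gradient of the second vanishes outside $\{|\bar w-\gamma(w)|\ge2\delta\}$. Hence $\tilde\pi(|\na f_{y,h}|^2)\le C\beta^{K/2}(1+e^{r\beta-cN})$, and
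\begin{equation}\label{eq:well}
\cE(f_{y,h})\le Ce^{-cNh^2}\|f_{y,h}\|^2\,.
\end{equation}

Given $N$ and $T\ge2$, choose $h$ by $Nh^2=C_2\ln T$, with $C_2$ so large that \eqref{eq:well} applies and gives a quotient at most $\rho_1/T$. If $h\le r/3$, we can place $ch^{-K}$ wells of radius $h$. The corresponding test functions have disjoint supports, so $\cN_N(\rho_1/T)\ge ch^{-K}\ge c'(1+N/\ln T)^{K/2}$. If $h>r/3$, then $N/\ln T$ is bounded and the claim follows from $\cN_N\ge1$.
\end{proof}

\begin{rem}\label{rem:fixed}
For each large $k$, put $c\,2^{kK}/k^2$ wells of radius $2^{-k}$ in the part of $\B(0,r/2)$ where the first coordinate lies between $r/(4k+4)$ and $r/(4k)$. The series \eqref{eq:q} converges in $\mathcal C^1$, so Assumption~\ref{assu} passes to the limit, and the proof of \eqref{eq:well} is unchanged. This single interaction, which is no longer smooth, satisfies
\[
\cN_N(\rho_1/T)\ge\frac{c\,s^{K/2}}{\ln^2(2+s)}\,,\qquad s=\frac N{\ln T}\,,
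\]
for all $N\ge1$ and $T\ge2$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Take $F=F_0$, so that $\tilde\pi=\mathsf m$. Let $j\omega_1(\gamma)<E'<E$. By density and continuity, there exist a non-zero $v\in\mathcal C_c^\infty(\R^d)$ and $r'\in(0,r/2)$ such that $j\gamma_y(|\na v|^2)\le E'\,\Var_{\gamma_y}(v)$ for all $|y|\le r'$. Set
\[
Q(\bx)=\prod_{l=1}^j\big(v(x_{2l-1})-v(x_{2l})\big)\,,
\]
with $Q=1$ if $j=0$. By independence,
\[
\frac{\gamma_y^{\otimes2j}(|\na Q|^2)}{\gamma_y^{\otimes2j}(Q^2)}=j\,\frac{\gamma_y(|\na v|^2)}{\Var_{\gamma_y}(v)}\le E'\,.
\]

Let $h=L/\sqrt N$ with $L\ge1$ fixed, and consider a sequence $y_N\to y$ with $|y_N|\le r'$. Write $f_N=f_{y_N,h}$ and $s=\sqrt N(\bar\varphi-y_N)$. Under $\gamma_{y_N}^{\otimes N}$, by the Lindeberg central limit theorem, the law of $(x_1,\dots,x_{2j},s)$ converges to the product of $\gamma_y^{\otimes2j}$ and of the centred Gaussian law with covariance $\na^2J(y)^{-1}$. The second factor of $f_N$ equals $1$ with probability tending to $1$. The density in \eqref{eq:tilt} converges to $\exp(\frac12s\cdot\na^2J(y)s)$ uniformly on $|s|\le2L$, and this limit cancels the Gaussian weight. So there is $c_y>0$, independent of $L$, such that
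\[
\mathsf m(f_N^2Q^2)\to c_yL^K\gamma_y^{\otimes2j}(Q^2)\,,\qquad\mathsf m(f_N^2|\na Q|^2)\to c_yL^K\gamma_y^{\otimes2j}(|\na Q|^2)\,.
\]
Since $|\na f_N|\le C(L^{-1}+N^{-1/2})\mathbf 1_{|s|\le2L}$, we get in the same way
\[
\limsup_{N\to\infty}\mathsf m(|\na f_N|^2Q^2)\le Cc_yL^{K-2}\gamma_y^{\otimes2j}(Q^2)\,.
\]
The upper limit of the Rayleigh quotient of $f_NQ$ is thus at most $(\sqrt{E'}+C/L)^2$. We fix $L$ so that this is smaller than $E$. By compactness, for $N$ large and all $|y|\le r'$, the function $f_{y,h}Q$ is non-zero and has Rayleigh quotient at most $E$.

The images under $\mathfrak S_N$ of the polynomial $\prod_{l\le j}(t_{2l-1}-t_{2l})$ span the Specht module of shape $(N-j,j)$, which is irreducible and has dimension $\binom Nj-\binom N{j-1}$ \cite{Sagan}. The linear map $P\mapsto f_{y,h}\,P(v(x_1),\dots,v(x_N))$ is equivariant and non-zero on this module, hence injective. Let $\mathcal V_y$ be its image. The forms $\cE$ and $\|\cdot\|^2$ are invariant, so they are proportional on $\mathcal V_y$ by Schur's lemma. Thus $\cE\le E\|\cdot\|^2$ on $\mathcal V_y$.

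Finally, take a maximal $5h$-separated set of points $y\in\B(0,r')$. It has at least $(r'/5h)^K$ elements, and the corresponding spaces $\mathcal V_y$ have disjoint supports. For large $N$ we obtain
\[
\cN_N(E)\ge\Big(\frac{r'}{5L}\Big)^KN^{K/2}\left(\binom Nj-\binom N{j-1}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
For large $N$, the previous proof with $j=0$ and $E=1$ provides $cN^{K/2}$ probability measures $\nu_y\propto f_{y,h}^2\pi$, with disjoint supports $A_y$ and with $\mathcal I(\nu_y|\pi)\le4$. For any probability measure $\mu$, $\mathcal H(\nu_y|\mu)\ge-\ln\mu(A_y)$. So \eqref{eq:LSI} implies that, for each $y$, some $\Pi_a$ gives mass at least $e^{-5C}$ to $A_y$. A given $\Pi_a$ can do so for at most $e^{5C}$ values of $y$. Hence $n_N\ge ce^{-5C}N^{K/2}$.
\end{proof}

\end{document}
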